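# A Short Proof of the Convergence of the (GOP) Algorithm for Smooth Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Floudas proved that the (GOP) algorithm converges on their reformulation of a $C^2$ program over a compact convex set, provided that it uses a locally bounded choice of saddle points. This note derives their theorem from one two-sided inequality and the pigeonhole principle. Under the same assumptions the proof also bounds the number of iterations.

**Keywords:** GOP algorithm, global optimization, convergence.

## 1. Introduction

The (GOP) algorithm of Floudas and Visweswaran [1], [2] seeks a global minimum by alternating between a primal problem, which gives an upper bound, and a relaxed dual problem, which gives a lower bound. It is designed for problems of the form

$$\min\{f(x,y):\ g(x,y)\le 0,\ h(x,y)=0,\ x\in X,\ y\in Y\}. \tag{SOP}$$

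Here $X\subset R^n$ and $Y\subset R^m$ are compact and convex. In each of the variables $x$ and $y$ separately, $f$ and the components of $g$ are convex and $h$ is affine. Throughout, $f,g,h$ are $C^2$ near $X\times Y$ and the problem is feasible.

Liu and Floudas [3] observed that this form includes every feasible problem

$$\min\{F(x):\ G_i(x)\le 0\ (1\le i\le k),\ x\in X\} \tag{GP}$$

with $F,G_i\in C^2(R^n)$. Choose $\alpha\ge0$ so that $\nabla^2F+2\alpha I$ and all $\nabla^2G_i+2\alpha I$ are positive semidefinite on $X$, take $Y=X$, and put

$$f=F(x)+\alpha x^T(x-y),\qquad g_i=G_i(x)+\alpha x^T(x-y),\qquad h=x-y. \tag{ROP}$$

These functions are convex in $x$ and affine in $y$, and the constraint $h=0$ gives back (GP).

The convergence theory of [1], [2] requires Slater's condition, which can fail for (ROP). In [4, Theorem 2] Liu and Floudas showed that a locally bounded choice of saddle points is enough: the algorithm then terminates for every positive tolerance, and all cluster points of its iterates are global solutions. Their proof extracts a convergent subsequence and outlines an asymptotic estimate along it. It then takes the monotone limit of the lower bounds to correct a shift of indices, and returns to the whole sequence through subsequences of subsequences. The method is treated further in [5] and [6], whose texts were not available for comparison.

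In this note we replace these limit arguments by a count. Lemma 1 places each cut of the algorithm between a cone and the primal value function. Two applications of it show that the algorithm stops as soon as an iterate comes close to an earlier one, and both assertions of the theorem follow. No result from the cited papers is assumed, and no duality theorem is needed.

The counting idea comes from Lipschitz optimization. Conical lower bounds are due to Piyavskii [7] and Shubert [8], and Bouttier, Cesari, Ducoffe and Gerchinovitz [9] analyse their method by counting separated iterates. Ahmed, Cabral and da Costa [10, Section 2.2] prove convergence for a Lipschitz objective and tight, uniformly Lipschitz cuts; our chain (5) parallels their inequality (5). The lower estimate in Lemma 1 is a quantitative form of estimate (4) of [4] and has the same ingredients. The point added here is that this estimate holds uniformly for all pairs of points. It therefore also supplies the Lipschitz property that the count requires.

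## 2. The Primal and Relaxed Dual Bounds

Let $AD$ be the admissible set of (SOP) and $V$ its projection on $Y$. Both sets are compact. The primal value at $y\in V$ and the optimal value are

$$\nu^+(y)=\min\{f(x,y):(x,y)\in AD\},\qquad \nu=\min_{y\in V}\nu^+(y). \tag{P}$$

Put $L(x,y,\lambda,\mu)=f(x,y)+\lambda^Th(x,y)+\mu^Tg(x,y)$. As in [4], a *saddle point at $z\in V$* is a triple $(x_z,\lambda_z,\mu_z)$ with $(x_z,z)\in AD$, $\mu_z\ge0$, $\mu_z^Tg(x_z,z)=0$ and

$$L(x_z,z,\lambda,\mu)\le L(x_z,z,\lambda_z,\mu_z)\le L(x,z,\lambda_z,\mu_z) \tag{SP}$$

for all $x\in X$, all $\lambda$ and all $\mu\ge 0$. The hypothesis of [4, Theorem 2] is the following.

**(A)** *A saddle point is chosen at each $z\in V$, and this choice is locally bounded on $V$.*

Write $L_z(x,y)=L(x,y,\lambda_z,\mu_z)$. On $AD$ we have $L_z\le f$, with equality at $(x_z,z)$. Hence the right inequality of (SP) gives

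$$L_z(x_z,z)=f(x_z,z)=\nu^+(z). \tag{1}$$

The (GOP) cut generated at $z$ is the continuous function $\varphi_z(y)=\min_{x\in X}H_z(x,y)$, where

$$H_z(x,y)=L_z(x_z,z)+\nabla_yL_z(x_z,z)^T(y-z)+\nabla_xL_z(x_z,y)^T(x-x_z). \tag{2}$$

**LEMMA 1.** *Under* (A) *there is a $K>0$ such that*

$$\nu^+(z)-K|y-z|\ \le\ \varphi_z(y)\ \le\ \nu^+(y)\qquad\text{for all } y,z\in V. \tag{3}$$

*Proof.* Convexity of $L_z$, first in $y$ and then in $x$, gives

$$H_z(x,y)\le L_z(x_z,y)+\nabla_xL_z(x_z,y)^T(x-x_z)\le L_z(x,y).$$

Taking $x=x_y$, we get $\varphi_z(y)\le L_z(x_y,y)\le f(x_y,y)=\nu^+(y)$.

The multipliers are locally bounded on the compact set $V$, so they are bounded. Since $f,g,h$ are $C^2$, formula (2) shows that $|\nabla_yH_z|\le K$ on $X\times Y$ for some $K>0$ independent of $z$. Also $\nabla_xL_z(x_z,z)^T(x-x_z)\ge0$ for $x\in X$, because $x_z$ minimizes $L_z(\cdot,z)$ on the convex set $X$. By the mean value theorem and (1),

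$$H_z(x,y)\ge H_z(x,z)-K|y-z|\ge\nu^+(z)-K|y-z|.$$

Minimizing over $x\in X$ gives the left inequality of (3). ∎

In this notation, the algorithm of [4] starts from $y_1\in V$ and a tolerance $\varepsilon>0$, and performs the following steps for $j=1,2,\dots$

1. Take the chosen saddle point at $y_j$, and write $x_j=x_{y_j}$.
2. Let $y_{j+1}$ be any minimizer in the relaxed dual problem
$$\nu_j^-=\min_{y\in V}\ \max_{i\le j}\ \varphi_{y_i}(y). \tag{RD}$$
3. Stop if $\nu^+(y_j)-\nu_j^-\le\varepsilon$.

## 3. Convergence of (GOP) by Counting Iterates

Let $N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon/(2K)$ that cover $V$. It is finite because $V$ is bounded. Applied to (ROP), the next theorem contains [4, Theorem 2].

**THEOREM 1.** *Let* (GOP) *be applied to a feasible problem* (SOP) *with $C^2$ data, using saddle points chosen as in* (A).

(a) *For every $\varepsilon>0$ it stops within $N(\varepsilon)+1$ iterations, at an admissible point with $f(x_j,y_j)\le\nu+\varepsilon$.*

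(b) *If the stopping test is omitted, then $\nu^+(y_j)$ and $\nu_j^-$ tend to $\nu$, and every cluster point of $\{(x_j,y_j)\}$ is a global solution.*

*Proof.* By (1) and the right inequality of (3),

$$\nu_j^-\le\nu\le\nu^+(y_j)=f(x_j,y_j). \tag{4}$$

Let $i<j$ and $d=|y_j-y_i|$. Apply (3) with $(z,y)=(y_j,y_i)$, then with $(z,y)=(y_i,y_j)$, and recall that $y_j$ attains the minimum $\nu_{j-1}^-$ in (RD). This gives

$$\nu^+(y_j)-2Kd\ \le\ \nu^+(y_i)-Kd\ \le\ \varphi_{y_i}(y_j)\ \le\ \nu_{j-1}^-\ \le\ \nu_j^-. \tag{5}$$

So in each of the $N(\varepsilon)$ covering sets, only the first iterate to fall there can have $\nu^+(y_j)-\nu_j^->\varepsilon$. The gap therefore exceeds $\varepsilon$ for at most $N(\varepsilon)$ indices $j$. With (4), this proves (a).

If the test is omitted, the count holds for every $\varepsilon>0$, so the gap tends to zero and all terms of (4) tend to $\nu$. Since $AD$ is closed and $f$ is continuous, every cluster point is admissible and has value $\nu$. ∎

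*Remark 1.* For (ROP), a choice satisfying (A) is always available. As noted in [4, Lemma 1], one may take

$$x_z=z,\qquad \lambda_z=-\nabla F(z)-\alpha z,\qquad \mu_z=0.$$

The left inequality of (SP) holds because $(z,z)\in AD$, and the right one because the convex function $L_z(\cdot,z)$ has zero gradient at $z$. For this choice

$$H_z(x,y)=F(z)+\bigl(\nabla F(z)-\alpha(x-z)\bigr)^T(y-z),$$

so any positive $K\ge\max_X|\nabla F|+\alpha\operatorname{diam}X$ will do. If $X$ lies in a cube of side $D>0$, subdividing the cube shows that the algorithm stops within $1+\lceil 2KD\sqrt n/\varepsilon\rceil^n$ iterations.

*Remark 2.* Both here and in the proof in [4], the algorithm is understood to use the saddle points of (A). Their mere existence would not be enough. Consider (ROP) with $X$ the closed unit disc, $F=0$, $G_1=1-|x|^2$ and $\alpha=1$, so that $V$ is the unit circle. For every $t\ge0$ the triple $(z,-(1+t)z,0)$ is a saddle point at $z$, since it gives $L_z(x,z)=|x-z|^2+t(1-z^Tx)$. Its cut satisfies

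$$\varphi_z(y)\le H_z(z,y)=-\tfrac t2|y-z|^2\qquad(y\in V).$$

If iteration $j$ uses $t=2\cdot16^j$, the $j$th cut is at most $-1$ outside an arc of length at most $\pi4^{-j}$. These arcs have total length at most $\pi/3$ and do not cover $V$. Thus $\nu_j^-\le-1$ and $\nu^+(y_j)=0$ for all $j$, and the algorithm never stops when $\varepsilon<1$.

## References

1. Floudas, C. A. and Visweswaran, V. (1990) A global optimization algorithm (GOP) for certain classes of nonconvex NLPs I–II, *Computers and Chemical Engineering*, **14**, 1397–1434.
2. Floudas, C. A. and Visweswaran, V. (1993) A primal-relaxed dual global optimization approach, *Journal of Optimization Theory and Applications*, **78**, 187–225.
3. Liu, W. B. and Floudas, C. A. (1993) A remark on the GOP algorithm for global optimization, *Journal of Global Optimization*, **3**, 519–521.
4. Liu, W. B. and Floudas, C. A. (1995) Convergence of the (GOP) algorithm for a large class of smooth optimization problems, *Journal of Global Optimization*, **6**, 207–211.
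5. Liu, W. B. and Floudas, C. A. (1996) Generalized primal-relaxed dual approach for global optimization, *Journal of Optimization Theory and Applications*, **90**, 417–434.
6. Floudas, C. A. (2000) *Deterministic Global Optimization: Theory, Methods and Applications*, Kluwer, Dordrecht.
7. Piyavskii, S. A. (1972) An algorithm for finding the absolute extremum of a function, *USSR Computational Mathematics and Mathematical Physics*, **12** (4), 57–67.
8. Shubert, B. O. (1972) A sequential method seeking the global maximum of a function, *SIAM Journal on Numerical Analysis*, **9**, 379–388.
9. Bouttier, C., Cesari, T., Ducoffe, M. and Gerchinovitz, S. (2020) Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization, arXiv:2002.02390.
10. Ahmed, S., Cabral, F. G. and da Costa, B. F. P. (2019) Stochastic Lipschitz dynamic programming, arXiv:1905.02290.
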